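# Constructing Exact and Efficient Prediction Intervals Without Invariance or Sufficiency

Claude

*Autonomous unpublished manuscript*

**Engineers, laboratories and insurers often set limits for a future observation from a fitted parametric model. They want both exact coverage and the precision that the model offers. Outside transformation families and exponential families, the usual methods give up one of the two. We determine how precise an exact prediction bound can be in an arbitrary iid model with densities. The smallest asymptotic variance of the conditional coverage probability is a squared distance determined by the model's unbiased estimators of zero. One randomized procedure, exact at every sample size and level, attains this variance at every distribution in the model. Exactness costs nothing to first order for the Student $t$ distribution with unknown degrees of freedom, for the gamma and Birnbaum–Saunders distributions, and, at almost every parameter value, for finite normal and gamma mixtures. For some other analytic families, no exact method is efficient.**

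## 1 Introduction

### 1.1 Background

Let the data $X_1,\dots,X_n$ and the predictand $Y$ be iid with distribution $P$ and cdf $F$. We assume that $P$ belongs to a known family $\mathcal P$ of distributions on $\mathbb R$ with Lebesgue densities. An upper prediction bound is a statistic $U\in[-\infty,\infty]$, which may use auxiliary random numbers. Its conditional coverage probability is $F(U)$. The bound is *exact* at level $p\in(0,1)$ if
$$
\Pr{}_P(Y\le U)=\mathrm E_PF(U)=p\qquad\text{for all }P\in\mathcal P .
$$

Exactness alone is easy to obtain. Let $\xi$ be uniform on $[0,1)$, and put $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. The order statistic
$$
X_{(\lfloor (n+1)p+\xi\rfloor)} \tag{1}
$$
is exact in every model, and the variance of its conditional coverage is asymptotically $p(1-p)/n$.

A parametric model allows a smaller variance. Suppose the family is regular, with Fisher information $\mathcal I$ and $p$ quantile $y_p(\theta)$, and let $\widehat\theta$ be the maximum likelihood (ML) estimator. The conditional coverage of the plug-in bound $y_p(\widehat\theta)$ has asymptotic variance $V_p^{\rm par}/n$, where
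$$
V_p^{\rm par}=\dot F^{\top}\mathcal I^{-1}\dot F,\qquad \dot F=\nabla_\theta F(y;\theta)\big|_{y=y_p(\theta)} . \tag{2}
$$
For the normal family at $p=0.99$, the bound (1) needs about 3.8 times as many observations to match this variance. The plug-in bound, however, is not exact. We call a sequence of exact bounds *efficient* if $n\operatorname{Var}F(U)\to V_p^{\rm par}$.

### 1.2 Related Literature

Known exact methods come from three sources:

- Invariance gives pivotal quantities in transformation families (Lawless and Fredette, 2005).
- Conditioning on a sufficient statistic gives exact regions in exponential families (Faulkenberry, 1973; Hoff, 2023).
- Exchangeability gives order-statistic and conformal methods (Wilks, 1941; Vovk et al., 2005). Every method that is valid under exchangeability alone is conformal (see Tibshirani et al., 2026).

For other parametric families, the literature reduces the coverage error of the plug-in bound without removing it (Cox, 1975; Beran, 1990; Barndorff-Nielsen and Cox, 1996). Tian et al. (2022) review these methods. Qin and Lawless (1994) use moment restrictions to estimate a cdf efficiently, and Zhang et al. (2026) estimate the half-length of a prediction interval by semiparametric methods. Neither approach is designed for exact coverage.

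Unbiased estimators of zero are a classical tool (Lehmann and Scheffé, 1950), and Linnik (1968) obtained similar tests from polynomial relations among the parameters of an exponential family. The closest negative result is due to Mattner (1996), who showed that the order statistic is generically complete even in smooth parametric models. Hoff (2023, Example 4) notes that exact prediction regions in such models must come from permutation tests.

### 1.3 Motivations

Tian et al. (2021) construct prediction intervals by inverting a likelihood ratio (LR) test. Their method is exact when the LR statistic is pivotal, as in location-scale families. In their gamma example the statistic is not pivotal, and the guarantee is only asymptotic. This leaves open whether the loss of exactness is due to the method or to the model. When can any method be both exact and efficient, and what is the best exact method otherwise?

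We answer both questions for every model of Section 1.1. To our knowledge, neither the optimal variance nor an exact efficient method for the Student $t$ family or for mixtures was previously known.

### 1.4 Overview

Section 2 describes the procedure. Section 3 shows that it is exact, and Section 4 shows that no exact method is asymptotically more precise. Section 5 gives families in which it is efficient, and Section 6 gives families in which no exact method is. Section 7 compares it with the LR method, and Section 8 lists open problems. All proofs of numbered results are in Appendix A.

## 2 A General Method

The method starts from (1) and adds a correction with mean zero to its conditional coverage. Section 2.1 describes the available corrections. Section 2.2 shows how to add one without knowing $F$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $L_0^2(P)$ for its mean-zero subspace. Let $\bar g=n^{-1}\sum_{i=1}^ng(X_i)$ and
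$$
I_p(x)=\mathbf 1\{F(x)\le p\}-p .
$$

### 2.1 Unbiased Estimators of Zero

A *null kernel* of degree $d$ is a bounded, symmetric, measurable function $\psi$ on $\mathbb R^d$ with $\mathrm E_P\psi(X_1,\dots,X_d)=0$ for every $P\in\mathcal P$. Its *linear part* at $P$ is
$$
\psi_P(x)=d\,\mathrm E_P\psi(x,X_2,\dots,X_d).
$$
Let $\mathcal N_P$ be the closed span of the linear parts of all null kernels of all degrees, and let $\mathcal T_P$ be its orthogonal complement in $L^2_0(P)$. Write $\tau_p$ for the projection of $I_p$ on $\mathcal T_P$, and define
$$
V_p(P)=\|\tau_p\|^2=\min_{h\in\mathcal N_P}\|I_p-h\|^2 . \tag{3}
$$

**Gamma Distribution:** Let $X$ be gamma with shape $\kappa$ and rate $\lambda$. For any $C^1$ function $g$ with compact support in $(0,\infty)$, integration by parts gives
$$
\mathrm E[(xg)'(X)]-\lambda\,\mathrm E[Xg(X)]+(\kappa-1)\,\mathrm E[g(X)]=0 .
$$
Take three such functions, and form the matrix with $i$th row $\big((xg_i)'(X_i),\,X_ig_i(X_i),\,g_i(X_i)\big)$. Its rows are independent and its expectation is singular. Its determinant therefore has mean zero for all $(\kappa,\lambda)$, and symmetrizing the determinant gives a null kernel.

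One countable list of kernels suffices for the whole model.

**Lemma 1.** *There are null kernels $\psi_1,\psi_2,\dots$, with degrees $d_k\le k$ and $|\psi_k|\le1/d_k$, whose linear parts span a dense subspace of $\mathcal N_P$ for every $P\in\mathcal P$.*

### 2.2 Moving a Bound by a Prescribed Amount

Let $H_1<\dots<H_m$ be the order statistics of a hold-out sample from $F$, with $H_0=-\infty$ and $H_{m+1}=\infty$. Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $[0,1)$, and fix $\gamma\in(0,1)$. For $u\in[-\infty,\infty]$ and $w\in[0,1]$, put
$$
R=\#\{1\le i\le m:H_i\le u\},\qquad J=\lfloor(m+1)w+\xi_2\rfloor,
$$
$$
a=\lfloor(1-\gamma)R+\gamma J+\xi_3\rfloor,\qquad a'=\lfloor(1-\gamma)(R+1)+\gamma J+\xi_3\rfloor,
$$
$$
U(u,w)=\max\{H_a,\min(u,H_{a'})\}. \tag{4}
$$
Thus $U(u,w)$ lies a fraction $\gamma$ of the way from $u$ to $H_J$, with distance measured by counting hold-out observations.

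**Lemma 2.** *The point $U(u,w)$ lies between $u$ and $H_J$ and is nondecreasing in $u,w,\xi_2,\xi_3$. For every continuous $F$,*
$$
\mathrm E\,F[U(u,w)]=(1-\gamma)F(u)+\gamma w,\qquad \operatorname{Var}F[U(u,w)]\le\frac{5\gamma}{m}+\frac4{m^2}.
$$

The first identity has no remainder. The variance can be $o(1/n)$ even when $m=o(n)$.

### 2.3 Constructing the Prediction Bounds

Choose $\gamma\in(0,1)$ and positive integers $m,L,K$ with $K\le\min(m,L)$ and $N=n-3m\ge L$. Put $T=\lfloor N/L\rfloor$ and $\eta=\gamma/(4K^2)$. Split the data into a main sample of size $N$ and three samples of size $m$: two pilot samples and a hold-out sample. The bounds are computed as follows.

1. Let $u_p$ be the bound (1) computed from the main sample with $\xi_1$.

2. Form $T$ disjoint blocks of size $L$ in the main sample. For $k\le K$, let $W_{kt}$ be the $U$-statistic with kernel $\psi_k$ on block $t$. Start from $S_k=0$. For $t=1,\dots,T$ in turn, add $W_{kt}/T$ to $S_k$ if the current value satisfies $|S_k|\le\eta-1/T$. Let $S=(S_1,\dots,S_K)^\top$ hold the final values.

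3. Let $\widehat h_k(x)$ be the average of $d_k\psi_k(x,\cdot)$ over $\lfloor m/K\rfloor$ disjoint $(d_k-1)$-tuples from the first pilot sample. Write $\widehat h=(\widehat h_1,\dots,\widehat h_K)^\top$.

4. Let $Z_{(1)}<\dots<Z_{(m)}$ be the second pilot sample, and put $e(v)=\widehat h(Z_{(\lceil mv\rceil)})$. Compute
$$
\widehat G=\int_0^1e\,e^\top dv,\qquad \widehat\beta_p=\int_0^pe\,dv-p\int_0^1e\,dv,\qquad \widehat c_p=(\widehat G+K^{-1}\mathrm{Id})^{-1}\widehat\beta_p .
$$

5. Put $M_p=\widehat c_p^{\top}S$, and use (4) to define $U_p=U(u_p,\;p+M_p/\gamma)$.

Step 2 keeps the correction bounded by stopping, which, unlike truncation, preserves its mean. Steps 3 and 4 estimate the regression of $I_p$ on the linear parts of the kernels. For the asymptotic results we take
$$
m=\lceil n^{4/5}\rceil,\qquad L=\lfloor n^{1/2}\rfloor,\qquad K=\lceil\log n\rceil,\qquad\gamma=n^{-1/4}. \tag{5}
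$$
For the finitely many $n$ at which (5) violates the constraints above, we let $U_p$ be (1).

## 3 Exact Results

The following result holds for every permitted choice of tuning constants and needs no regularity conditions.

**Theorem 1.** *For every model $\mathcal P$ and every $n$, the bound $U_p$ is nondecreasing in $p$, and*
$$
\Pr{}_P(Y\le U_p)=p\qquad\text{for all }P\in\mathcal P\text{ and }p\in(0,1).
$$
*Consequently $Q=\inf\{p:Y\le U_p\}$, with $\inf\emptyset=1$, is nondecreasing in $Y$ and uniform on $(0,1)$ under every $P\in\mathcal P$.*

Thus $Q$ is a pivotal quantity, and $(U_{\alpha/2},U_{1-\alpha/2}]$ is an exact equal-tailed $1-\alpha$ prediction interval. The proof also shows that $U_p$ is finite whenever $\min(m,N)\ge2/\min(p,1-p)$.

**Remark 1.** The auxiliary uniforms are used only to round ranks. They can be replaced by the arrival orders within three equal parts of the hold-out sample, which are independent of $H_1,\dots,H_m$. Each order gives a uniform variable on a grid of $\lfloor m/3\rfloor!$ points. Because $U_p$ is monotone in each $\xi_i$, the resulting nonrandomized bound has coverage error at most $3/\lfloor m/3\rfloor!$. Theorem 4(ii) shows that randomization cannot always be removed without error.

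## 4 General Results

Theorem 2 is the main result. Its first part limits the precision of every exact method, and its second part shows that the procedure of Section 2 reaches the limit.

**Theorem 2.** *Let $\mathcal P$ be any model, let $P\in\mathcal P$, and let $p\in(0,1)$.*

*(i) Let $U$ be any bound based on $n$ observations that is exact at level $p$, and put $\sigma^2=\operatorname{Var}_PF(U)$. Then*
$$
\sqrt n\,\sigma+\sqrt\sigma\ \ge\ \sqrt{V_p(P)} .
$$
*In particular, every sequence of exact bounds has $\liminf_n n\operatorname{Var}_PF(U)\ge V_p(P)$.*

*(ii) Under (5), the exact bounds $U_p$ satisfy*
$$
n\,\mathrm E_P\big[F(U_p)-p+\bar\tau_p\big]^2\to0 .
$$
*Hence $n\operatorname{Var}_PF(U_p)\to V_p(P)$, and $\sqrt n\,[F(U_p)-p]$ is asymptotically normal with mean zero and variance $V_p(P)$.*

Part (i) holds at each $P$ and places no regularity requirement on $U$.

Now let $\mathcal P=\{P_\theta:\theta\in\Theta\}$, with $\Theta\subset\mathbb R^r$ open, be differentiable in quadratic mean with score $s_\theta$. Let $\mathcal S_\theta$ be the span of the components of $s_\theta$, and write $\mathcal T_\theta=\mathcal T_{P_\theta}$. The quantity (2) is the squared norm of the projection of $I_p$ on $\mathcal S_\theta$. We take this as its definition when $\mathcal I$ is singular.

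**Corollary 1.** *We have $\mathcal S_\theta\subset\mathcal T_\theta$ and $V_p^{\rm par}\le V_p(P_\theta)\le p(1-p)$. Exact bounds that are efficient at $\theta$ exist for all levels $p$ if and only if $\mathcal T_\theta=\mathcal S_\theta$.*

## 5 How to Verify Efficiency

A *polynomial estimating function* is a finite sum
$$
\varphi(x,\theta)=\sum_jc_j(\theta)g_j(x)
$$
in which the $c_j$ are polynomials, the $g_j$ are bounded and measurable, and $\mathrm E_\theta\varphi(X,\theta)=0$ on $\Theta$. We call a family *algebraic* if, in some parameterization, it has a collection of such functions that spans a dense subspace of $L_0^2(P_\theta)$ for every $\theta$.

**Theorem 3.** *Suppose the family is algebraic and differentiable in quadratic mean.*

*(i) Suppose $\Theta$ is connected and the functions $\theta\mapsto\mathrm E_\theta g_j(X)$ arising from the collection are real analytic. Then $\mathcal T_\theta=\mathcal S_\theta$ outside the zero set of a nonzero analytic function, and hence for almost every $\theta$.*

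*(ii) Suppose $D\theta_i=C_i$ on $\Theta$ for $i=1,\dots,r$, where $D$ and the $C_i$ are polynomials in finitely many expectations $\mathrm E_\theta g(X)$ of bounded functions. Then $\mathcal T_\theta=\mathcal S_\theta$ wherever $D\ne0$.*

At these parameter values $U_p$ is efficient. By Theorem 1 it is exact at all parameter values.

Many examples follow from Stein's (1986) integration-by-parts identities, which Oates et al. (2017) used as Monte Carlo control variates for a known distribution. Suppose the density $f$ is positive and $C^1$ on a fixed open interval, and that
$$
A(x,\theta)f'(x;\theta)+B(x,\theta)f(x;\theta)=0 . \tag{6}
$$
Here $A$ and $B$ are polynomials in $\theta$ whose coefficients are $C^1$ in $x$, and $A$ has no zeros. For each compactly supported $C^1$ function $g$,
$$
\varphi_g=(Ag)'-Bg=(Agf)'/f
$$
is a polynomial estimating function. If $h$ is orthogonal to every $\varphi_g$, then $\int h\,(Agf)'dx=0$ for every $g$. Since $Agf$ ranges over all compactly supported $C^1$ functions, $h$ is constant. The family is therefore algebraic.

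To apply part (ii) at $\theta_0$, write
$$
(A,B)=(A_0,B_0)+\sum_{i=1}^\ell\omega_i(\theta)(A_i,B_i),
$$
with $A_i,B_i$ free of $\theta$. Two conditions suffice:

- The functions $A_if'+B_if$, $1\le i\le\ell$, are linearly independent at $\theta_0$.
- The parameter $\theta$ is a rational function of $\omega$ whose denominator is nonzero at $\theta_0$.

Indeed, the equations $\mathrm E_\theta\varphi_g=0$ are linear in $\omega$, with coefficients $\mathrm E_\theta[(A_ig)'-B_ig]=-\int g(A_if'+B_if)\,dx$. By the first condition, some $\ell$ choices of $g$ give a nonsingular system at $\theta_0$. Cramer's rule and the second condition then give $D$ and the $C_i$.

**Gamma Distribution:** Take $A=x$ and $B=\lambda x+1-\kappa$. The functions $xf$ and $f$ are linearly independent, so $U_p$ is efficient at every parameter value. The same argument, with $A=1$, covers every minimal exponential family with open natural parameter space whose positive carrier density and sufficient statistics are smooth on an interval.

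**Student $t$ Distribution:** Let the location $\mu$, scale $\sigma$ and degrees of freedom $\nu$ all be unknown. With $\theta=(\mu,\nu\sigma^2,\nu)$, take
$$
A=(x-\mu)^2+\nu\sigma^2=x^2+\omega_1x+\omega_2,\qquad B=(\nu+1)(x-\mu)=\omega_3x+\omega_4 .
$$
The denominator of $f'/f$ is quadratic in lowest terms, so $xf',f',xf,f$ are linearly independent. Also $\theta$ is a polynomial in $\omega$. Thus $U_p$ is efficient at every parameter value.

**Birnbaum–Saunders Distribution:** Write $f\propto(x+\beta)x^{-3/2}\exp(-\rho x-\rho\beta^2/x)$ and take $A=x^3+\beta x^2$. Then $B$ is a cubic in $x$, polynomial in $(\beta,\rho)$, with leading coefficient $\rho$. Let $\omega$ consist of $\beta$ and the coefficients of $B$. The rational function $f'/f$ has a pole at $-\beta$, so $x^2f',x^3f,x^2f,xf,f$ are linearly independent. Again $U_p$ is efficient at every parameter value.

**Finite Mixtures:** Let $f$ be a normal mixture with a fixed number of components and unknown positive weights, means and variances. After normalization, $e^{-x^2/2}f(x)$ is another normal mixture, with variances in $(0,1)$. Its weights, means and variances form an analytic reparameterization $\theta$, and its moments $\mu_j(\theta)$ are polynomials. Thus
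$$
\varphi_j=[x^j-\mu_j(\theta)]\,e^{-x^2/2},\qquad j\ge1,
$$
are polynomial estimating functions. If $h$ is orthogonal to all of them, then for some constant $c$ every moment of $(h-c)e^{-x^2/2}f$ vanishes. The Fourier transform of this function is analytic in a strip, so $h=c$. Theorem 3(i) now gives efficiency at almost every parameter value. Gamma mixtures are handled in the same way, using the weight $e^{-x}$ and the shape and scale parameters.

## 6 Families Without Efficient Exact Methods

Smoothness cannot replace the algebraic condition. In the first family below, the existence of an exact efficient method depends on whether an exponent is rational.

**Theorem 4.** *(i) Fix $\zeta>1$, and let $f(x;\theta)\propto\exp(\theta x-\theta^\zeta x^2)$ for $0<x<1$ and $\theta>0$. If $\zeta$ is rational, then $U_p$ is efficient for all $\theta$ and $p$. If $\zeta$ is irrational, then at each $\theta$ no sequence of exact bounds is efficient, except possibly at one level $p$.*

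*(ii) Let $q_k$ be the $k$th prime, and let*
$$
f(x;\theta)=1+\sum_{k\ge1}q_k^{-\theta}\cos(k\pi x),\qquad 0<x<1,\quad\theta>2 .
$$
*Then $V_p(P_\theta)=p(1-p)$ for all $\theta$ and $p$. A nonrandomized exact bound can exist only if $(n+1)!\,p$ is an integer.*

Part (ii) is an explicit instance of the completeness phenomenon of Mattner (1996), and its last assertion follows Hoff (2023). This family has only one parameter, yet no exact method improves on (1) to first order.

## 7 Comparison with the Likelihood Ratio Method

Suppose the usual ML expansion holds, $y_p(\theta)$ is differentiable, and the density is positive and continuous at $y_p(\theta)$. The delta method gives
$$
F[y_p(\widehat\theta)]-p=-\dot F^\top\mathcal I^{-1}\bar s_\theta+o_P(n^{-1/2}).
$$
When $\mathcal T_\theta=\mathcal S_\theta$, this is the expansion in Theorem 2(ii), so $U_p-y_p(\widehat\theta)=o_P(n^{-1/2})$. Any calibrated bound that agrees with the plug-in bound to first order is then within $o_P(n^{-1/2})$ of an exact bound.

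When a one-sided LR bound is itself exact, as in location-scale families, Theorem 2 shows that $U_p$ is asymptotically at least as precise. When $V_p>V_p^{\rm par}$, no choice of full model and no calibration can make the LR bound both exact and efficient.

## 8 Concluding Remarks

The best asymptotic precision of exact prediction in an iid model with densities is given by (3), and it is always attained. It equals the parametric limit in many families that have neither a transitive group nor a sufficient statistic of fixed dimension.

Three questions remain open. (a) Theorems 1 and 2 apply to the generalized gamma family studied by Tian et al. (2021), but we have not evaluated (3) for that family. Its equation (6) is not polynomial in the power parameter. (b) The constants (5) were chosen to shorten the proof, and with them the asymptotic variance may be approached only in very large samples. We make no claim about precision in moderate samples, where other tuning is needed. (c) Lemma 2 uses uncensored observations distributed like $Y$, so censored data and within-sample prediction need another argument.

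## Appendix A: Proof of Theoretical Results

### A.1 Proof of Lemma 1

Let $\mu$ be the standard normal law. For each $d$, the null kernels of degree $d$ bounded by $1/d$ form a subset of the separable space $L^1(\mu^d)$. Choose a countable dense subset of them. Since $P^d\ll\mu^d$, a uniformly bounded sequence that converges in $L^1(\mu^d)$ also converges in $L^2(P^d)$. Its linear parts converge because $\|\psi_P\|\le d\,\|\psi\|_{L^2(P^d)}$. List all the chosen kernels, inserting zero kernels where needed so that $d_k\le k$. ∎

### A.2 Proof of Lemma 2

The indices $a\le a'$ lie in $\{0,\dots,m+1\}$ and are nondecreasing in $u,w,\xi_2,\xi_3$. This gives the monotonicity. Write $U=U(u,w)$. There are two cases.

- If $J>R$, put $D=J-R$ and consider the chain $u,H_{R+1},\dots,H_J$. Here $a'\ge R+1$, so $U=\max(H_a,u)$. Also $a=R+s$, where $s=\lfloor\gamma D+\xi_3\rfloor$.
- If $J\le R$, put $D=R+1-J$ and consider the chain $u,H_R,\dots,H_J$. Here $a\le R$, so $U=\min(u,H_{a'})$. Also $a'=R+1-s$, where $s=-\lfloor\xi_3-\gamma D\rfloor$.

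In both cases the chain has $D\le m+1$ steps, and $U$ is reached after $s\in\{0,\dots,D\}$ steps. Given $D$, the variable $s$ has mean $\gamma D$ and variance at most $1/4$.

Put $t=F(u)$ and $\Delta=F(H_J)-t$. Given $(R,J,H_J)$, the $F$-values of the $D-1$ inner points of the chain are uniform order statistics between $t$ and $t+\Delta$. Therefore $F(U)=t+\Delta Z$, where $Z$ given $s$ is $\mathrm{Beta}(s,D-s)$, degenerate when $s=0$ or $s=D$. This law has mean $s/D$ and variance at most $s/D^2$. Hence
$$
\mathrm E[F(U)\mid R,J,H_J]=t+\gamma\Delta,\qquad \operatorname{Var}[F(U)\mid R,J,H_J]\le[\gamma(m+1)+1]\frac{\Delta^2}{D^2}.
$$
We have $\mathrm EF(H_J)=\mathrm EJ/(m+1)=w$, which gives the mean. We also have
$$
\operatorname{Var}F(H_J)\le\frac1{4(m+2)}+\frac1{4(m+1)^2}\le\frac1m .
$$

Given $(R,J)$ with $J>R$, the variable $\Delta$ is $1-t$ times a $\mathrm{Beta}(D,m-R+1-D)$ variable. With $J\le R$, it is $-t$ times a $\mathrm{Beta}(D,R+1-D)$ variable. In either case,
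$$
\mathrm E\Big[\frac{\Delta^2}{D^2}\,\Big|\,R,J\Big]\le\frac{2(1-t)^2}{(m-R+1)(m-R+2)}+\frac{2t^2}{(R+1)(R+2)} .
$$
Because $R\sim\mathrm{Binom}(m,t)$, each term on the right has expectation at most $2/[(m+1)(m+2)]$. Thus $\operatorname{Var}F(U)\le4\gamma/m+4/m^2+\gamma^2/m$. ∎

### A.3 Proof of Theorem 1

Since $|W_{kt}|\le1$, Step 2 ensures that $|S_k|\le\eta$. The decision to add $W_{kt}$ depends only on earlier blocks, and $\mathrm E_PW_{kt}=0$. Hence $\mathrm E_PS=0$. The bounded vector $\widehat c_p$ is independent of $S$, so $\mathrm E_PM_p=0$.

Each component of $e$ is bounded by 1, so $p\mapsto\widehat\beta_p$ is Lipschitz with constant $2\sqrt K$ in the Euclidean norm. The inverse matrix in Step 4 has norm at most $K$, and $|S|\le\sqrt K\eta$. Thus $M_p$ is Lipschitz with constant $2K^2\eta=\gamma/2$. Also $M_0=M_1=0$. It follows that $w_p=p+M_p/\gamma$ is increasing and lies in $[p/2,(1+p)/2]$.

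Lemma 2 now shows that $U_p$ is nondecreasing in $p$. If $\min(m,N)\ge2/\min(p,1-p)$, then $u_p$ and $H_J$ are finite, and so is $U_p$.

The pair $(u_p,w_p)$ is independent of the hold-out sample and of $\xi_2,\xi_3$. Moreover $\mathrm EF(u_p)=\mathrm E\lfloor(N+1)p+\xi_1\rfloor/(N+1)=p$. By Lemma 2,
$$
\mathrm E_PF(U_p)=(1-\gamma)p+\gamma p+\mathrm E_PM_p=p .
$$
Finally, $\{Q<p\}\subset\{Y\le U_p\}\subset\{Q\le p\}$ for every $p$, so $Q$ is uniform. ∎

### A.4 Proof of Theorem 2

**Part (i).** Let $\chi(x_1,\dots,x_n,y)$ be the probability, over the auxiliary randomization, that $y\le U$, minus $p$. By exactness, the symmetrization $\psi$ of $\chi$ is a null kernel of degree $n+1$. Its linear part is the sum of the conditional expectations of $\chi$ given each argument:
$$
\psi_P=b_0+\sum_{i=1}^nb_i,\qquad b_0(x)=\Pr(x\le U)-p,\qquad b_i(x)=\mathrm E[F(U)-p\mid X_i=x].
$$
For $i\ge1$, the variables $b_i(X_i)$ are projections of $F(U)-p$ on mutually orthogonal subspaces. Therefore
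$$
\Big\|\sum_{i=1}^nb_i\Big\|^2\le n\sum_{i=1}^n\|b_i\|^2\le n\sigma^2 .
$$
By Jensen's inequality and the uniformity of $F(Y)$,
$$
\|I_p-b_0\|^2\le\mathrm E\big[\mathbf 1\{F(Y)\le p\}-\mathbf 1\{Y\le U\}\big]^2=\mathrm E|F(U)-p|\le\sigma .
$$
Since $\psi_P\in\mathcal N_P$, we obtain $\sqrt{V_p}\le\|I_p-\psi_P\|\le\sqrt\sigma+\sqrt n\,\sigma$. Along any subsequence on which $n\sigma^2$ is bounded, $\sigma\to0$. This gives the lower limit.

**Part (ii).** Write $A_n\approx B_n$ when $n\,\mathrm E(A_n-B_n)^2\to0$. Let $h_k$ be the linear part of $\psi_k$ at $P$, so that $|h_k|\le1$, and put $h=(h_1,\dots,h_K)^\top$.

*Step 1: the stopped sums.* We use the orthogonal decomposition of a $U$-statistic (Hoeffding, 1948; van der Vaart, 1998, Chapters 11–12). The component of order $j$ of $W_{kt}$ has variance equal to $\binom{d_k}{j}/\binom Lj\le(d_k/L)^j$ times that of the corresponding component of $\psi_k$. The component of order one is the block average of $h_k$. Since $\operatorname{Var}\psi_k\le d_k^{-2}$, we have $\mathrm EW_{kt}^2\le1/L$, and the components of order two or more have total variance at most $1/L^2$.

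Let $S_k'=T^{-1}\sum_tW_{kt}$. For large $n$, we have $\eta-1/T\ge n^{-1/3}$. By Kolmogorov's maximal inequality, the probability that Step 2 of the algorithm omits a block is at most $n^{2/3}/(TL)=O(n^{-1/3})$. Both the retained terms and the omitted terms are martingale differences, so
$$
\mathrm ES_k^2\le\frac1{TL},\qquad \mathrm E(S_k-S_k')^2=O(n^{-4/3}).
$$
The higher-order components contribute at most $1/(TL^2)=O(n^{-3/2})$ to $\mathrm E(S_k')^2$. Replacing the average of $h_k$ over the $TL$ observations in the blocks by $\bar h_k$ has mean squared error at most $1/(TL)-1/n=O(n^{-6/5})$. Thus, uniformly in $k\le K$,
$$
\mathrm ES_k^2=O(1/n),\qquad\mathrm E(S_k-\bar h_k)^2=O(n^{-6/5}). \tag{7}
$$

*Step 2: the coefficients.* Let $G_{jk}=\langle h_j,h_k\rangle$, $\beta_k=\langle h_k,I_p\rangle$ and $c=(G+K^{-1}\mathrm{Id})^{-1}\beta$. Then $|c|\le K^{3/2}$. For each $x$, $\widehat h_k(x)$ averages $\lfloor m/K\rfloor$ independent terms that are bounded by 1 and have mean $h_k(x)$. Hence $\mathrm E\|\widehat h_k-h_k\|^2\le2K/m$.

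The entry $\widehat G_{jk}$ is the average of $\widehat h_j\widehat h_k$ over the second pilot sample. Let $\widehat p$ be the fraction of that sample with $F(Z_i)\le p$. The $k$th entry of $\widehat\beta_p$ differs by at most $|\widehat p-p|$ from the average of $\widehat h_kI_p$ over the same sample. Conditioning on the first pilot sample shows that every entry of $\widehat G-G$ and of $\widehat\beta_p-\beta$ has mean square $O(K/m)$. The identity
$$
\widehat c_p-c=(\widehat G+K^{-1}\mathrm{Id})^{-1}\big[\widehat\beta_p-\beta-(\widehat G-G)c\big]
$$
then gives $\mathrm E|\widehat c_p-c|^2=O(K^8/m)$. By (7) and the independence of $\widehat c_p$ and $S$,
$$
\mathrm E(M_p-c^\top\bar h)^2=O\Big(\frac{K^9}{mn}\Big)+O(K^4n^{-6/5})=o(1/n).
$$

The vector $c$ minimizes $\|I_p-c^\top h\|^2+|c|^2/K$. By Lemma 1, this minimum tends to $V_p$ as $K\to\infty$. Since
$$
\|I_p-c^\top h\|^2=V_p+\|I_p-\tau_p-c^\top h\|^2,
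$$
we have $c^\top h\to I_p-\tau_p$ in $L_0^2(P)$. Therefore $M_p\approx\bar I_p-\bar\tau_p$.

*Step 3: the bound.* Bahadur's (1966) representation, applied to a uniform order statistic of rank $Np+O(1)$, states that $F(u_p)-p$ equals minus the main-sample average of $I_p$, up to $o_P(N^{-1/2})$. Both quantities have fourth moments of order $N^{-2}$, by the beta and binomial moment formulas. The remainder is thus $o(N^{-1/2})$ in $L^2$ as well. Because $N/n\to1$, we get $F(u_p)-p\approx-\bar I_p$.

Under (5), $\gamma/m+1/m^2=O(n^{-21/20})$. Lemma 2 now gives
$$
F(U_p)-p\approx(1-\gamma)[F(u_p)-p]+M_p\approx-\bar I_p+\bar I_p-\bar\tau_p=-\bar\tau_p .
$$
The variance limit follows, and the central limit theorem gives asymptotic normality. ∎

### A.5 Proof of Corollary 1

Under differentiability in quadratic mean, $\nabla_\theta\mathrm E_\theta\psi=\mathrm E_\theta[\psi\sum_{i\le d}s_\theta(X_i)]$ for every bounded $\psi$ on $\mathbb R^d$. For a null kernel this reads $\langle\psi_P,s_\theta\rangle=0$. Hence $\mathcal S_\theta\subset\mathcal T_\theta$, which gives the inequalities.

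The difference $V_p-V_p^{\rm par}$ is the squared norm of the projection of $I_p$ on $\mathcal T_\theta\cap\mathcal S_\theta^\perp$. The functions $I_p$, $0<p<1$, span a dense subspace of $L_0^2(P_\theta)$. So the difference vanishes for all $p$ exactly when $\mathcal T_\theta=\mathcal S_\theta$. Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 3

Write $e_g(\theta)=\mathrm E_\theta g(X)$. Let $\mathcal A$ be the algebra of functions on $\Theta$ generated by the constants and the $e_g$, where $g$ ranges over the bounded functions named in the hypotheses. A *derivation at $\theta_0$* is a real linear functional $\delta$ with
$$
\delta(ab)=a(\theta_0)\,\delta b+b(\theta_0)\,\delta a .
$$
Fix $h\in\mathcal T_{\theta_0}$. By Corollary 1, it suffices to show that $h\in\mathcal S_{\theta_0}$.

*Step 1: there is a derivation on $\mathcal A$ with $\delta e_g=\langle g,h\rangle$.* The chain rule defines $\delta$ on polynomial expressions in the $e_g$, and we must check that it respects every relation among them. Suppose a polynomial $\rho$ satisfies $\rho(e_{g_1},\dots,e_{g_\ell})\equiv0$. Replace each monomial by the corresponding product of the $g_i$ evaluated at distinct observations, pad with factors 1 to a common degree, and symmetrize. The result is a null kernel. Its linear part at $\theta_0$ is
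$$
\sum_i\partial_i\rho\cdot[g_i-e_{g_i}(\theta_0)],
$$
with the partial derivatives evaluated at the point $(e_{g_j}(\theta_0))_j$. This function is orthogonal to $h$, and $h$ has mean zero. Hence $\sum_i\partial_i\rho\,\langle g_i,h\rangle=0$, as required.

*Step 2: $\delta$ extends to $\mathcal A[\theta_1,\dots,\theta_r]$.* In case (ii), suppose $D(\theta_0)\ne0$. Each element $a$ of the larger algebra has $D^ja\in\mathcal A$ for some $j$. Put
$$
\delta a=\big[\delta(D^ja)-a(\theta_0)\,\delta(D^j)\big]/D(\theta_0)^j .
$$
The product rule shows that this does not depend on $j$ and defines a derivation.

In case (i), we use the standard generic smoothness argument of algebraic geometry, written out in full. Adjoin the coordinates one at a time. Let $\mathcal B$ be the current algebra, which consists of analytic functions, and let $z$ be the next coordinate. For any real $v$, extend $\delta$ to the polynomial ring $\mathcal B[Z]$ as a derivation at $(\theta_0,z(\theta_0))$ with $\delta Z=v$. This defines a derivation on $\mathcal B[z]$ provided that $\delta\rho=0$ whenever $\rho(z)\equiv0$. If there is no nonzero such $\rho$, any $v$ will do.

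Otherwise let $\pi$ be one of least degree, with leading coefficient $a$. By minimality, $\pi'(z)\not\equiv0$. Since $\Theta$ is connected, $a\,\pi'(z)$ is a nonzero analytic function, and it does not depend on $\theta_0$ or $h$. Suppose it does not vanish at $\theta_0$. The number $\delta\pi$ is affine in $v$ with slope $\pi'(z)(\theta_0)$, so we can choose $v$ to make $\delta\pi=0$.

Now let $\rho(z)\equiv0$. Polynomial division gives $a^j\rho=\pi\rho_1+\rho_2$ for some $j$, with $\deg\rho_2<\deg\pi$. Then $\rho_2(z)\equiv0$, so $\rho_2=0$ by minimality. Applying $\delta$ gives $a(\theta_0)^j\,\delta\rho=0$, and hence $\delta\rho=0$. After $r$ such steps, the excluded points form the zero set of a product of nonzero analytic functions.

*Step 3: $h$ is a score.* Let $v=(\delta\theta_1,\dots,\delta\theta_r)^\top$. For each estimating function $\varphi$ in the collection, $\sum_jc_je_{g_j}\equiv0$. Applying $\delta$ gives
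$$
\langle\varphi(\cdot,\theta_0),h\rangle+\sum_j[v^\top\nabla c_j(\theta_0)]\,e_{g_j}(\theta_0)=0 .
$$
Differentiating the same identity in the direction $v$ gives this equation with $v^\top s_{\theta_0}$ in place of $h$. Thus $h-v^\top s_{\theta_0}$ is orthogonal to a dense subspace of $L_0^2(P_{\theta_0})$, and $h=v^\top s_{\theta_0}$. ∎

### A.7 Proof of Theorem 4

**Part (i).** Let $\zeta=j/k$ in lowest terms, and use the parameter $\vartheta=\theta^{1/k}$. Equation (6) holds with $A=1$ and $B=2\vartheta^jx-\vartheta^k$. The functions $xf$ and $f$ are linearly independent. By Bézout's identity, $\vartheta$ is a product of integer powers of $\vartheta^j$ and $\vartheta^k$. Theorem 3(ii) therefore applies at every parameter value.

Now let $\zeta$ be irrational, and let $\psi$ be a null kernel of degree $d$. The function
$$
\Lambda(z_1,z_2)=\int_{(0,1)^d}\psi(x)\exp\Big(z_1\sum_ix_i-z_2\sum_ix_i^2\Big)dx
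$$
is entire. The entire function $w\mapsto\Lambda(e^w,e^{\zeta w})$ vanishes for real $w$, and hence for all $w$. For imaginary $w$, the points $(e^w,e^{\zeta w})$ are dense in the torus $|z_1|=|z_2|=1$. So $\Lambda$ vanishes on this torus, and Cauchy's formula gives $\Lambda\equiv0$.

Thus the family has the same null kernels as the full two-parameter exponential family that contains it. By Section 5, $\mathcal T_\theta$ is the two-dimensional space of centered polynomials of degree at most two. Let $h_0$ be a unit vector in this space orthogonal to the score. Then
$$
V_p-V_p^{\rm par}=\Big(\int_0^{y_p}h_0f\,dx\Big)^2 .
$$
As a function of its upper limit, the integral vanishes at 0 and at 1. Two further zeros would give $h_0$ three zeros by Rolle's theorem, which is impossible. Theorem 2(i) gives the conclusion.

**Part (ii).** The density is positive because $\sum_{j\ge2}j^{-2}<1$. Put $q_0=1$. For a null kernel $\psi$ of degree $d$ and every $\theta>2$,
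$$
0=\sum_{k_1,\dots,k_d\ge0}(q_{k_1}\cdots q_{k_d})^{-\theta}\int_{(0,1)^d}\psi(x)\prod_{i=1}^d\cos(k_i\pi x_i)\,dx .
$$
This Dirichlet series converges absolutely, so the total coefficient of each integer is zero. By unique factorization, the integer $q_{k_1}\cdots q_{k_d}$ determines $(k_1,\dots,k_d)$ up to order. Since $\psi$ is symmetric, all its cosine coefficients vanish. Hence $\psi=0$ almost everywhere on $(0,1)^d$, so $\mathcal N_P=\{0\}$ and $V_p=\|I_p\|^2=p(1-p)$.

For a nonrandomized exact bound, the symmetrization of $\mathbf 1\{y\le U\}-p$ is a null kernel and therefore vanishes almost everywhere. So $p$ is an average of $(n+1)!$ zeros and ones. ∎
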